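# Minimax-Optimal Average-Reward Reinforcement Learning with Smooth Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study average-reward reinforcement learning along a single trajectory in a continuous state space. Rewards and transitions are β-Hölder in $d$ continuous coordinates, there are $A$ discrete actions, and the optimal bias has span at most $H$. We assume no resets, no mixing, and no regularity in the next state. We develop a policy that tracks an evolving value function through multiscale corrections, each frozen before the data used to estimate it are collected. For every $\beta>0$ and every horizon $T\ge A\cdot\mathrm{poly}(H)$, its regret is $\widetilde{\mathcal O}\big(A^{\beta/(2\beta+d)}(HT)^{(\beta+d)/(2\beta+d)}\big)$, and we prove a lower bound that matches in $T$, $H$, and $A$. With $S$ discrete states, the policy is minimax optimal up to logarithms once $T\ge H^3SA$.

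**Keywords:** average-reward reinforcement learning; continuous state space; local polynomial regression; multilevel estimation; minimax regret.

## 1 Introduction

Many controlled systems are never restarted. A learner operating a queue or an inventory must estimate the dynamics from one trajectory, and each exploratory decision changes the states it sees afterwards. Performance is measured by regret against the optimal long-run average reward. For finite Markov decision processes (MDPs), the leading term of the minimax regret is known (Jaksch et al., 2010; Zhang and Ji, 2019).

For continuous state spaces, even the exponent of the horizon has remained open. Ortner and Ryabko (2012) introduced the standard model, with Hölder rewards and transitions and a known bound on the bias span. They obtained regret $T^{3/4}$ for Lipschitz problems on an interval, whereas the corresponding contextual bandit has regret $T^{2/3}$. Later work made this guarantee implementable or improved it under additional assumptions. To our knowledge, the gap has not been closed in the original model, in any dimension.

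The main obstacle is that the learner's value function depends on its data. Suppose that the state–action space is divided into $N$ cells. Confidence bounds valid for all value functions lead to regret $N\sqrt T$ instead of $\sqrt{NT}$. Refined tabular analyses move this loss into an additive term of order $N^2$. That term is harmless for fixed $N$, but here $N$ must grow polynomially with $T$.

One can avoid the dependence by freezing the value function and estimating its expectation from later transitions. Without episodes or discounting, however, the value function may drift throughout the run. If a cell with $n$ visits refreshes its target every $B$ visits, estimation costs about $n/\sqrt B$ and staleness costs about $B$. No choice of $B$ gives less than $n^{2/3}$.

We use all dyadic refresh rates at once. Each cell keeps a sequence of *pilots*, which are averages of past value functions over increasingly recent blocks of visits. Only the differences between consecutive pilots are estimated. Recent differences have few samples, but they are small on average because the value function only decreases. Every scale then costs order $\sqrt n$. An inequality for monotone sequences of functions sharpens this argument to the optimal dependence on the bias span.

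## 2 Contributions and Related Literature

**Contributions.** We make two contributions.

- **The minimax regret of smooth average-reward MDPs.** For every smoothness order and dimension, and $T\ge A\cdot\mathrm{poly}(H)$, we show that the minimax regret is
$$\widetilde\Theta\Big(A^{\frac{\beta}{2\beta+d}}(HT)^{\frac{\beta+d}{2\beta+d}}\Big).$$
Lipschitz problems on an interval therefore have regret $\widetilde\Theta(A^{1/3}(HT)^{2/3})$. Continuous actions are allowed.

- **A regret bound with no quadratic dependence on the number of cells.** The upper bound follows from a theorem for locally linear MDPs. For tabular MDPs with a known span bound, it gives $\widetilde{\mathcal O}(\sqrt{HSAT}+H^2SA)$.

### 2.1 Related Literature

**Continuous average-reward problems.** Table 1 lists the closest results. The first three concern finitely many actions.

*Table 1. Horizon dependence of regret bounds, with logarithms omitted. Here $d_S$ is the state dimension and $d_z$ is a zooming dimension.*

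| Work | Smoothness | Further conditions | Regret |
|---|---|---|---|
| Ortner and Ryabko (2012) | $\beta\le1$ | Known span bound | $T^{\frac{\beta+2d}{2\beta+2d}}$ |
| Lakshmanan et al. (2015) | $\beta=1$ shown | Known span bound, $d=1$, densities smooth in the next state | Tends to $T^{2/3}$ as that smoothness grows |
| Qian et al. (2019) | $\beta\le1$ | Known span bound, $d=1$ | $T^{\frac{\beta+2}{2\beta+2}}$ |
| Kar and Singh (2025) | $\beta=1$ | Ergodicity | $T^{1-\frac1{2d_S+d_z+3}}$ |
| This paper | $\beta>0$ | Known span bound | $T^{\frac{\beta+d}{2\beta+d}}$, optimal |

**Episodic problems.** Sinclair et al. (2019) attain the bandit exponent for Lipschitz episodic MDPs. Maran et al. (2024) treat higher smoothness through local linearity, with exponent $(\beta+2d)/(2\beta+2d)$. We adopt their cellwise polynomial representation. Both analyses propagate errors over a finite episode, which is unavailable here.

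**Tabular problems.** Zhang and Ji (2019) and Boone and Zhang (2024) attain the leading term $\sqrt{HSAT}$. With a known span, Zamir et al. (2026) reduce the additive term to order $HS^2A$, which gives optimality for $T\ge HS^3A$. Our threshold $H^3SA$ is smaller whenever $S>H$. Zhang et al. (2024) remove the additive term for time-inhomogeneous episodic MDPs, using independence between stages.

**Techniques.** Estimating differences from a reference value function is due to Sidford et al. (2018) and, online, to Zhang et al. (2020). Jin et al. (2024) and Lee et al. (2025) use recursive versions with a simulator. Our telescoping sum is a form of multilevel Monte Carlo (Giles, 2008). Fixing an observation's role before seeing its outcome goes back to Auer (2002), and Gong et al. (2026) use this device for binwise polynomial regression with an evolving pilot. We also use barycentric spanners (Awerbuch and Kleinberg, 2008), an $\ell_1$ eluder argument (Russo and Van Roy, 2013; Liu et al., 2022), and total-variance bounds (Azar et al., 2017; Tarbouriech et al., 2021). We prove the versions that we need.

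**Organization.** Section 3 states the model, Section 4 describes the policy, and Section 5 gives the upper and lower bounds. Proofs appear in the appendix.

## 3 Problem Formulation

**Notation.** Write $[n]=\{1,\dots,n\}$, $u_+=\max\{u,0\}$, and $u\wedge v=\min\{u,v\}$. The symbol $\lesssim$ hides absolute constants. In statements about the smooth class, the constants may also depend on $\beta,d,L$. The notation $\widetilde{\mathcal O}$ further hides logarithms.

**Basic Model.** In period $t$, the learner observes $s_t\in\mathcal S$ and selects $a_t\in\mathcal A$. Put $z_t=(s_t,a_t)$, and let $\mathcal G_t$ contain the history up to and including $z_t$. Given $\mathcal G_t$, the reward $y_t\in[0,1]$ has mean $r(z_t)$, and $s_{t+1}$ has law $P(\cdot\mid z_t)$. Both $r$ and $P$ are unknown, and $s_1$ is arbitrary. We write $Pf(z)$ and $\mathrm{Var}_z(f)$ for the mean and variance of $f$ under $P(\cdot\mid z)$.

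**Assumption 3.1 (Bounded bias span).** For a known $H\ge1$, there are a number $\rho^\star$ and a measurable $h^\star:\mathcal S\to[0,H]$ such that
$$\rho^\star+h^\star(s)=\sup_{a}\{r(s,a)+Ph^\star(s,a)\},\qquad s\in\mathcal S.\tag{1}$$

**Regret.** The number $\rho^\star$ is the optimal gain. Evaluating (1) near the supremum and infimum of $h^\star$ shows that $\rho^\star\in[0,1]$. Define
$$\mathrm{Reg}(T)=\sum_{t=1}^T\big(\rho^\star-r(z_t)\big).$$

**Regularity.** In the smooth model, $\mathcal S=[0,1]^{d_S}$ and $\mathcal A=[A]\times[0,1]^{d_A}$, with $d_S\ge1$, $d_A\ge0$, and $d=d_S+d_A$.

**Definition 3.2 (Hölder class).** Let $k=\lceil\beta\rceil-1$. A function $f:[0,1]^d\to[0,1]$ lies in $\mathcal H(\beta,L)$ if its partial derivatives of orders $1,\dots,k$ are bounded by $L$, and those of order $k$ are $(\beta-k)$-Hölder with constant $L$ in the maximum norm.

**Assumption 3.3 (Smooth rewards and transitions).** For known $\beta,L>0$ and each discrete action, $r\in\mathcal H(\beta,L)$ and $Pg\in\mathcal H(\beta,L)$ for every measurable $g:\mathcal S\to[0,1]$.

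For $\beta\le1$, this is the total-variation condition of Ortner and Ryabko (2012). For any $\beta$, it holds for $P$ when the transition density is smooth in $z$, with a Hölder norm that is integrable over the next state. The policy uses only the following consequence.

**Definition 3.4 (Local linearity).** An MDP with countably many actions is *locally linear* with parameters $(N,m,W,\zeta,\omega)$, where $W\ge1$ and $\omega\le1$, if there are a known measurable partition $Z_1,\dots,Z_N$ of $\mathcal S\times\mathcal A$ and known measurable features $\phi(z)\in\mathbb R^m$ with $\|\phi(z)\|_1\le1$ such that, for every cell $j$ and measurable $g:\mathcal S\to[0,1]$:

1. Each of $1-r$ and $Pg$ is within $\zeta$, uniformly on $Z_j$, of some function $w^\top\phi$ with $\|w\|_\infty\le W$.
2. $|Pg(z)-Pg(z')|\le\omega$ for all $z,z'\in Z_j$.

A tabular MDP has parameters $(SA,1,1,0,0)$.

**Proposition 3.5.** Under Assumptions 3.1 and 3.3, restricting to actions with rational coordinates preserves (1). For every integer $M\ge1$, the restricted MDP is locally linear with
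$$N=AM^d,\qquad m,W\lesssim1,\qquad \zeta\lesssim M^{-\beta},\qquad\omega\lesssim M^{-(\beta\wedge1)}.$$

## 4 Algorithm

The policy runs a sequence of *tests*. A test receives a target gain $\rho\in[0,1]$ and either earns nearly that gain or certifies that $\rho>\rho^\star$. Each test starts from the current state, discards earlier data, and numbers its periods from one. It maintains value functions
$$H\equiv h_0\ge h_1\ge h_2\ge\dots\ge0.$$

The function $h_t$ uses only the transitions from periods up to $t-2$, which we call *released* at time $t$. This delay makes $h_{t+1}$ measurable with respect to $\mathcal G_t$.

We assume $T\ge2$, $N\le T$, $H\le T$, and $\zeta<1$, since the regret bound is otherwise trivial. For a confidence level $\delta\in(0,1)$, set
$$\iota=7m\log(6mWT/\delta).$$

### 4.1 Multiscale Pilots

Fix a cell $j$. If its $i$th visit occurs in period $t$, record $f^j_i=h_{t+1}$. Put $f^j_0\equiv H$. For a level $\ell\ge0$ with block length $B=2^\ell$, define the pilots
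$$\bar h^j_{\ell,0}\equiv H,\qquad \bar h^j_{\ell,k}=\frac1B\sum_{i=(k-1)B+1}^{kB}f^j_i\quad(k\ge1),$$
and the *corrections*
$$g^j_{\ell,k}=\bar h^j_{\ell+1,\lfloor k/2\rfloor}-\bar h^j_{\ell,k}\quad(k\ge1).$$
With $\Delta_k=\bar h^j_{\ell,k-1}-\bar h^j_{\ell,k}\ge0$, we have
$$g^j_{\ell,k}=\begin{cases}\Delta_1,&k=1,\\ \Delta_k/2,&k\text{ even},\\ \Delta_{k-1}/2+\Delta_k,&k\ge3\text{ odd}.\end{cases}\tag{2}$$
Thus corrections take values in $[0,H]$, and each $\Delta_k$ has total coefficient at most one within its level. Summing over levels gives
$$f^j_n=H-\sum_{\ell:\,2^\ell\le n}g^j_{\ell,\lfloor n/2^\ell\rfloor}.\tag{3}$$

The correction $g^j_{\ell,k}$ is determined at visit $kB$. We estimate $Pg^j_{\ell,k}$ from later visits only.

### 4.2 Local Regression of the Corrections

A correction may have a small mean and rare large values. We therefore estimate several truncations of it, each of which gives a valid lower bound.

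A *series* consists of successive visits $z_{(1)},z_{(2)},\dots$ to one cell, responses $Y_p\in[0,x]$, a cap $x>0$, and a center $c\in[0,x]$. There are two kinds.

- The *reward series* of cell $j$ uses all its visits, responses $1-y_t$, and $(c,x)=(0,1)$. Its mean function is $1-r$.
- A correction $g=g^j_{\ell,k}$ has one series for each admissible pair $c,x\in\{0,H/T,2H/T,\dots,H\}$. It uses the visits after visit $k2^\ell$, with responses $g(s_{t+1})\wedge x$. Its mean function is $P(g\wedge x)$.

**Confidence radius.** Let $\mathcal N=(T^{-1}\mathbb Z)^m\cap[-2W,2W]^m$ and $\phi_p=\phi(z_{(p)})$. After $q$ observations of a series, define
$$b_q=5\sqrt{\iota\sum_{p\le q}(Y_p-c)^2}+13\iota x+q\zeta x,$$
$$\mathcal C_q=\Big\{w\in[-xW,xW]^m:\ \max_{\theta\in\mathcal N}\Big|\sum_{p\le q}\mathrm{sgn}(\theta^\top\phi_p)\,(Y_p-w^\top\phi_p)\Big|\le b_q\Big\}.$$
The sign weights give every observation bounded influence, whatever the design. The lower envelope is
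$$l_q(z)=\Big(\min_{w\in\mathcal C_q}w^\top\phi(z)-\zeta x\Big)_+,$$
with $l_q=0$ if $\mathcal C_q$ is empty.

For the analysis, let $V_n$ be the sum over $p\le n$ of the conditional expectations of $(Y_p-c)^2$, each taken just before $Y_p$ is drawn.

**Proposition 4.1 (Confidence bound).** Each test has an event $\mathcal E$, of conditional probability at least $1-\delta/T$, on which every series with mean function $f$ satisfies the following.

1. For every $q$, $0\le l_q\le f$ on the cell.
2. For every $n$, every $\mathcal P\subseteq[n]$, and all nonnegative $q_p\in\{p-2,p-1\}$,
$$\sum_{p\in\mathcal P}(f-l_{q_p})(z_{(p)})\lesssim\iota^2\big(\sqrt{\iota V_n}+\iota x+n\zeta x\big).$$

### 4.3 Optimistic Decision Making

Let $n^j_t$ be the number of released visits to cell $j$ at time $t$. Using released observations only, let $l^{j}_t$ be the envelope of its reward series. Let $l^{j,\ell}_t$ be the pointwise maximum of the envelopes of all series of $g^j_{\ell,k}$, where $k=\lfloor n^j_t/2^\ell\rfloor$. In view of (3), define
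$$U_t(z)=1-l^j_t(z)+H-\sum_{\ell:\,2^\ell\le n^j_t}l^{j,\ell}_t(z),\qquad z\in Z_j.\tag{4}$$
On $\mathcal E$,
$$U_t\ge r+Pf^j_{n^j_t}\quad\text{on }Z_j.\tag{5}$$

**Algorithm 1: Test of a target gain $\rho$.** Set $h_0\equiv H$. For $t=1,2,\dots$, until the allotted periods are used:

1. Form $U_t$ by (4), and define
$$h_t(s)=h_{t-1}(s)\wedge\Big(\sup_aU_t(s,a)-\rho\Big)_+,\qquad s\in\mathcal S.$$
2. If $\sup_aU_t(s_t,a)<\rho$, raise an *alarm* and stop.
3. Otherwise, play an action with $U_t(s_t,a_t)\ge\sup_aU_t(s_t,a)-1/T$.

The outer policy searches for the gain. Set
$$\Phi=\sqrt{HNT}+HN^{2/3}T^{1/3}+H\omega^{1/4}\sqrt{NT}+H\zeta T,\qquad R=C_0\iota^7\Phi,$$
where $C_0\ge1$ is the absolute constant in Proposition 5.5.

**Algorithm 2: Gain search.** Start with $[\rho_-,\rho_+]=[0,1]$, and terminate whenever $T$ periods have elapsed in total.

1. While $\lambda:=\rho_+-\rho_->R/T$, test $\rho=(\rho_-+\rho_+)/2$ for $\lceil4R/\lambda\rceil$ periods. After an alarm, set $\rho_+\leftarrow\rho$. Otherwise, set $\rho_-\leftarrow\rho-\lambda/4$.
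2. Test $\rho_-$ for all remaining periods.

**Remark 4.2 (Computation).** Evaluating $h_t$ at a state requires only the envelopes defining $U_1,\dots,U_t$, which are linear programs in stored responses. With finitely many actions and fixed $m,W$, the running time is therefore polynomial in $T$ and $|\mathcal A|$. The degree is large, and we make no claim of practical efficiency.

## 5 Regret Analysis

### 5.1 Upper Bound

We first bound the cost of one correction, then sum over corrections, and finally analyze the gain search. The first lemma provides a single reference law for each cell. It is used only in the analysis.

**Lemma 5.1 (Reference law).** Each cell has a probability measure $\nu_j$ on $\mathcal S$ such that, for all measurable $g:\mathcal S\to[0,x]$ and $z\in Z_j$,
$$Pg(z)\le2m\,\nu_j(g)+3m\zeta x,\qquad|\nu_j(g)-Pg(z)|\le\omega x.$$

Write $\mathrm{sd}_j$ for standard deviation under $\nu_j$.

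**Lemma 5.2 (Cost of one correction).** Let $g=g^j_{\ell,k}$ and $B=2^\ell$. On $\mathcal E$, the sum of $(Pg-l^{j,\ell}_t)(z_t)$ over the periods with $z_t\in Z_j$ and $\lfloor n^j_t/B\rfloor=k$ is
$$\lesssim\iota^3\Big(\sqrt B\,\mathrm{sd}_j(g)+\nu_j(g)+BH(\zeta+1/T)\Big).$$

By (2), the means $\nu_j(g)$ within a level sum to at most $H$. The crude bound $\mathrm{sd}_j(g)^2\le H\nu_j(g)$ then gives a total statistical cost of $H\sqrt{NT}$, which already has the right dependence on $N$ and $T$. The next two lemmas reduce the factor $H$ to $\sqrt H$.

**Lemma 5.3 (Monotone sequences).** Let $X_1\ge\dots\ge X_K$ be random variables in $[-H,H]$. Then
$$\sum_{k=2}^K\mathrm{sd}(X_{k-1}-X_k)\lesssim\sqrt{\log(2T)\Big(H\sum_{k=1}^K\mathrm{sd}(X_k)+\frac{H^2K}T\Big)}.$$

We apply this inequality to the pilots minus $h^\star$. The pilots need not converge to $h^\star$. It is enough that the difference has small one-step variance along the trajectory.

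Consider a test that has executed $n$ periods, and define $h_{n+1}$ by the same recursion. Put
$$e_t=U_t(z_t)-r(z_t)-Ph_{t+1}(z_t)+\frac1T,\qquad E=\sum_{t\le n}e_t,\qquad G=n(\rho^\star-\rho)_+.$$
By (5) and monotonicity, $e_t\ge0$ on $\mathcal E$.

**Lemma 5.4 (Total variance).** On $\mathcal E$,
$$V^\star:=\sum_{t\le n}\mathrm{Var}_{z_t}(h^\star)\lesssim\iota HT,\qquad V^\circ:=\sum_{t\le n}\mathrm{Var}_{z_t}(h_{t+1}-h^\star)\lesssim H(E+G)+\iota H^2.$$

Together, these lemmas bound $E$ in terms of the fourth root of $E+G$. Solving that inequality gives the guarantee for a test.

**Proposition 5.5 (Guarantee of a test).** For a sufficiently large absolute constant $C_0$, the following hold on $\mathcal E$, for every number $n$ of executed periods.

1. If $\rho\le\rho^\star$, no alarm is raised.
2. $\sum_{t\le n}(\rho^\star-r(z_t))\le R+2G$.
3. $n(\rho-\rho^\star)\le R$.

**Theorem 5.6 (Regret upper bound).** In a locally linear MDP satisfying Assumption 3.1, with probability at least $1-\delta$, Algorithm 2 has
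$$\mathrm{Reg}(T)\lesssim\iota^8\Big(\sqrt{HNT}+HN^{2/3}T^{1/3}+H\omega^{1/4}\sqrt{NT}+H\zeta T\Big).$$

The first term is the cost of estimating $Ph^\star$. The next two account for tracking the value function, and the last is approximation error.

**Corollary 5.7 (Tabular MDPs).** With $S$ states and $A$ actions, under Assumption 3.1, with probability at least $1-\delta$,
$$\mathrm{Reg}(T)=\widetilde{\mathcal O}\big(\sqrt{HSAT}+H(SA)^{2/3}T^{1/3}\big)=\widetilde{\mathcal O}\big(\sqrt{HSAT}+H^2SA\big).$$
The term $\sqrt{HSAT}$ dominates when $T\ge H^3SA$.

For the smooth model, define
$$\Psi=A^{\frac\beta{2\beta+d}}(HT)^{\frac{\beta+d}{2\beta+d}},\qquad\gamma=\frac{2(2\beta+d)}{\beta\wedge1}-1.$$

**Corollary 5.8 (Smooth MDPs).** Under Assumptions 3.1 and 3.3, take $M=\lceil(HT/A)^{1/(2\beta+d)}\rceil$. With probability at least $1-\delta$,
$$\mathrm{Reg}(T)\lesssim\log^8(2T/\delta)\cdot\begin{cases}\Psi,&T\ge AH^\gamma,\\ \sqrt H\,\Psi,&T\ge A.\end{cases}$$

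### 5.2 Lower Bound

**Theorem 5.9 (Minimax lower bound).** There are $L_0,C,c>0$, depending only on $\beta$ and $d$, with the following property. If $L\ge L_0$, $A\ge2$, $H\ge2$, and $T\ge CAH^{1+d/\beta}$, then every policy has $\mathbb E\,\mathrm{Reg}(T)\ge c\Psi$ on some instance satisfying Assumptions 3.1 and 3.3.

Since $\gamma\ge1+d/\beta$, taking $\delta=1/T$ in Corollary 5.8 gives the minimax rate.

**Corollary 5.10 (Minimax rate).** For $L\ge L_0$, $A,H\ge2$, and $T\ge\max\{C,1\}AH^\gamma$,
$$\Psi\lesssim\inf_{\text{policies}}\ \sup_{\text{instances}}\ \mathbb E\,\mathrm{Reg}(T)\lesssim\Psi\log^8T.$$

**Construction overview.** We place smooth perturbations in the two-state construction of Jaksch et al. (2010). The process moves between a rewarding state and a grid of unrewarding states, switching with probability of order $1/H$. At each grid point, one hidden box of actions raises the switching probability by up to $\varepsilon$.

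**Information–regret balance.** Missing the hidden box costs order $H\varepsilon$. With $AM^d$ candidate boxes in total, the perturbations cannot be located when $\varepsilon^2\lesssim AM^d/(HT)$. Smoothness permits $\varepsilon\asymp M^{-\beta}$. Equating the two scales gives $HT\varepsilon\asymp\Psi$.

## 6 Conclusion and Future Research

Smooth average-reward MDPs have the same horizon exponent as smooth contextual bandits, and the bias span enters the minimax regret through the product $HT$. The upper bound rests on frozen multiscale corrections, which remove the need for confidence bounds over a class of value functions.

Two questions remain. First, our dependence on $H$ is sharp only beyond a polynomial threshold. In the tabular case, it would be interesting to lower $H^3SA$ to $HSA$. Second, the policy uses $H$, $\beta$, and $L$, and we have not determined the cost of adapting to them.

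## Appendix A. Proofs

**Proof roadmap.** Section A.1 verifies local linearity. Section A.2 constructs the confidence event and analyzes one series. Section A.3 proves the upper bounds, and Section A.4 proves the lower bound. We repeatedly use $m\le\iota$ and $\log(2T)\le\iota$.

### A.1 Proofs for the Model

**Proof of Proposition 3.5.** The function $r+Ph^\star$ is continuous in the action, so its supremum is unchanged on a dense subset.

For each discrete action, divide $[0,1]^d$ into $M^d$ equal cubes. On each cube, let $\phi$ list the $m$ monomials of degree at most $\lceil\beta\rceil-1$ centered there, divided by $m$. The Taylor polynomial of any $f\in\mathcal H(\beta,L)$ has coefficients bounded by $W=m\max\{1,L\}$ in this basis, and its remainder is $\lesssim M^{-\beta}$. The oscillation of $f$ on a cube is at most $dLM^{-(\beta\wedge1)}$. Apply these facts to $1-r$ and $Pg$. ∎

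### A.2 Proofs for the Policy

We need a form of Freedman's inequality and a counting lemma.

**Lemma A.1.** Let $\xi_t$ be martingale differences with $|\xi_t|\le x$, and let $v_n$ be the sum of their first $n$ conditional variances. With probability at least $1-2Te^{-\iota}$, for all $n\le T$,
$$\Big|\sum_{t\le n}\xi_t\Big|\le3\sqrt{\iota v_n}+2\iota x.$$

*Proof.* Rescale so that $x=1$. For $0<\eta\le1$, the inequality $e^u\le1+u+u^2$ on $[-1,1]$ shows that $\exp(\pm\eta\sum_{t\le n}\xi_t-\eta^2v_n)$ is a supermartingale. Apply Ville's inequality to both signs and to the at most $T$ powers of two in $[T^{-1/2},1]$. With the stated probability, $|\sum_{t\le n}\xi_t|\le\eta v_n+\iota/\eta$ for all these $\eta$ and all $n$. If $v_n\le\iota$, take $\eta=1$. Otherwise, take the smallest power of two that is at least $\sqrt{\iota/v_n}$. ∎

**Lemma A.2.** Let $n\le T$, $\|\phi_p\|_1\le1$, and $\|u_p\|_\infty\le2W$. If $\Gamma\ge1$ and $\sum_{i<p}|u_p^\top\phi_i|\le\Gamma$ for all $p\le n$, then
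$$\sum_{p\le n}\big(1\wedge|u_p^\top\phi_p|\big)\lesssim\iota^2\Gamma.$$

*Proof.* Put $\alpha=(4mW^2T^2)^{-1}$, so that $\sqrt\alpha\|u_p\|_2\le1/T$. Indices with $\|\phi_p\|_2^2\le\alpha$ contribute at most one in total.

Assign the other indices, in order, to layers $1,2,\dots$. Index $p$ enters the first layer $k$ with $\phi_p^\top\Lambda_k^{-1}\phi_p>1$, where $\Lambda_k=\alpha I+\sum\phi_i\phi_i^\top$ sums over the current members of that layer. An empty layer always qualifies. Each insertion at least doubles $\det\Lambda_k$, so a layer has at most $m\log_2(1+T/\alpha)\lesssim\iota$ members.

If $p$ enters layer $k\ge2$, then for every $k'<k$, Cauchy–Schwarz gives
$$|u_p^\top\phi_p|\le\sqrt{u_p^\top\Lambda_{k'}u_p}\le\frac1T+\sum_{i<p\text{ in layer }k'}|u_p^\top\phi_i|.$$
Averaging over $k'$ yields $|u_p^\top\phi_p|\le1/T+\Gamma/(k-1)$. Members of the first layer contribute at most one each. Summing over at most $T$ layers proves the claim. ∎

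**Proof of Proposition 4.1.**

**Step 1: The event.** A correction series is indexed by $(j,\ell,k,c,x)$ with $k2^\ell\le T$. Including reward series, there are at most $N(1+2T(T+1)^2)\le9T^4$ indices.

For a fixed index, membership of period $t$ in the series is $\mathcal G_t$-measurable. When $t$ is a member, the correction is also $\mathcal G_t$-measurable, because it was determined at an earlier visit. The following are therefore martingale differences, when set to zero outside the series and after the test stops:

- $\mathrm{sgn}(\theta^\top\phi_p)(Y_p-f(z_{(p)}))$, for each $\theta\in\mathcal N$;
- $(Y_p-c)^2$ minus its conditional mean.

We add four sequences for later use. They are $Pv_{t+1}^i(z_t)-v_{t+1}^i(s_{t+1})$, for the powers $i\in\{1,2\}$ and the two choices
$$v_t=H-h^\star,\qquad v_t=H+h_t-h^\star.\tag{6}$$
These are martingale differences because $h_{t+1}$ is $\mathcal G_t$-measurable.

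Let $\mathcal E$ be the event that Lemma A.1 holds for all these sequences. Since $|\mathcal N|+1\le(6WT)^m$, its failure probability is at most $26T^5(6WT)^me^{-\iota}\le\delta/T$.

**Step 2: Validity.** Put $\widehat V_q=\sum_{p\le q}(Y_p-c)^2$. Its summands lie in $[0,x^2]$, so
$$|\widehat V_q-V_q|\le3x\sqrt{\iota V_q}+2\iota x^2\le V_q/2+6.5\,\iota x^2.$$
Hence $V_q\le2\widehat V_q+13\iota x^2$, and
$$b_q\lesssim\sqrt{\iota V_q}+\iota x+q\zeta x.\tag{7}$$
Each sign-weighted noise sum has absolute value at most
$$3\sqrt{\iota V_q}+2\iota x\le5\sqrt{\iota\widehat V_q}+13\iota x.$$
By local linearity, some $w^\star\in[-xW,xW]^m$ satisfies $|f-w^{\star\top}\phi|\le\zeta x$ on the cell. It follows that $w^\star\in\mathcal C_q$ for every $q$, which proves the first assertion.

**Step 3: Cumulative error.** Let $w\in\mathcal C_q$ and $u=(w^\star-w)/x$. Choose $\theta\in\mathcal N$ with $\|u-\theta\|_\infty\le1/T$. Then
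$$|u^\top\phi_i|\le\mathrm{sgn}(\theta^\top\phi_i)\,u^\top\phi_i+2/T.$$
Subtracting the constraints for $w$ and $w^\star$ gives $\sum_{i\le q}|u^\top\phi_i|\le2b_q/x+2$.

For $p\in\mathcal P$, let $u_p$ arise from the minimizer that defines $l_{q_p}(z_{(p)})$. Then
$$(f-l_{q_p})(z_{(p)})\le x\big(1\wedge|u_p^\top\phi_p|\big)+2\zeta x.$$
Every earlier index of the same parity as $p$ is at most $q_p$. Apply Lemma A.2 separately to the odd and even members of $\mathcal P$, with $\Gamma=2b_n/x+2$, and use (7). ∎

### A.3 Proofs for the Upper Bounds

**Proof of Lemma 5.1.** Let $m'\le m$ be the dimension of the span of $\phi(Z_j)$. It is positive because $P1=1$ and $\zeta<1$. Choose $z^1,\dots,z^{m'}\in Z_j$ whose features have absolute determinant, within this span, at least half the supremum. By Cramer's rule, every $z\in Z_j$ has $\phi(z)=\sum_ic_i\phi(z^i)$ with $|c_i|\le2$.

Set $\nu_j=\frac1{m'}\sum_iP(\cdot\mid z^i)$. If $w^\top\phi$ approximates $Pg$ within $\zeta x$, then
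$$Pg(z)\le\zeta x+2\sum_i|w^\top\phi(z^i)|\le\zeta x+2\sum_i\big(Pg(z^i)+\zeta x\big).$$
This gives the first inequality. The second follows by averaging condition 2 of Definition 3.4. ∎

**Proof of Lemma 5.2.** At the $i$th visit to the cell, $n^j_t\in\{i-2,i-1\}$. Each period in the sum is therefore the $p$th point of the correction's series for some $p\le B+1\le2B$, with $p-2$ or $p-1$ observations released.

Write $\mu=\nu_j(g)$ and $\sigma=\mathrm{sd}_j(g)$. Let $c$ be the smallest grid point that is at least $\mu$. Let $x$ be the smallest positive grid point that is at least $H\wedge(\mu+\sigma\sqrt B)$. Then
$$c\le x\le\mu+\sigma\sqrt B+H/T.$$
Since $l^{j,\ell}_t$ is a maximum of envelopes, it suffices to bound the error of this one series.

*Truncation error.* We have $\nu_j((g-x)_+)\le\sigma/\sqrt B$. This is immediate if $x=H$ or $\sigma=0$. Otherwise it follows from $(g-x)_+\le(g-\mu)^2/(\sigma\sqrt B)$. By Lemma 5.1, truncation costs $\lesssim m\sigma\sqrt B+m\zeta HB$ over at most $2B$ periods.

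*Estimation error.* Since $(g\wedge x-c)^2\le x^2\wedge(g-c)^2$, Lemma 5.1 gives, for $n\le2B$,
$$V_n\lesssim mB\big(\sigma^2+H^2/T^2+\zeta x^2\big).$$
Using $\sqrt{\zeta B}\le1+\zeta B$, we obtain
$$\sqrt{\iota V_n}\lesssim\iota\sqrt B(\sigma+H/T)+\iota x+\iota\zeta HB.$$
Substitute this and the bound on $x$ into Proposition 4.1. ∎

**Proof of Lemma 5.3.** Fix $u\in[-H,H]$. Put $F_k=\mathbb P(X_k\le u)$, $q_k=F_k\wedge(1-F_k)$, and $p_k=F_k-F_{k-1}\ge0$. We claim that
$$\sum_{k=2}^K\frac{p_k(1-p_k)}{q_{k-1}+q_k+1/T}\le1+2\log(1+T).\tag{8}$$

A term with $F_k\le1/2$ is at most
$$\frac{p_k}{F_k+1/T}\le\log\frac{F_k+1/T}{F_{k-1}+1/T},$$
so these terms sum to at most $\log(1+T)$. The same argument with $1-F$ handles the terms with $F_{k-1}\ge1/2$. At most one index has $F_{k-1}<1/2<F_k$. For it, $1-p_k=q_{k-1}+q_k$, so its term is at most one. This proves (8).

By Cauchy–Schwarz,
$$\sum_{k=2}^K\sqrt{p_k(1-p_k)}\lesssim\sqrt{\log(2T)\Big(\sum_{k=1}^Kq_k+K/T\Big)}.\tag{9}$$

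Now $X_{k-1}-X_k=\int_{-H}^H\mathbf 1\{X_k\le u<X_{k-1}\}\,du$. Minkowski's inequality gives
$$\mathrm{sd}(X_{k-1}-X_k)\le\int_{-H}^H\sqrt{p_k(1-p_k)}\,du.$$
Bounding $q_k$ by $F_k$ below $\mathbb EX_k$ and by $1-F_k$ above it gives
$$\int_{-H}^H q_k\,du\le\mathbb E|X_k-\mathbb EX_k|\le\mathrm{sd}(X_k).$$
Integrate (9) and apply Cauchy–Schwarz in $u$. ∎

**Proof of Lemma 5.4.** An executed period has no alarm, so $h_t(s_t)\le U_t(z_t)-\rho+1/T$. That is,
$$h_t(s_t)\le r(z_t)-\rho+Ph_{t+1}(z_t)+e_t.\tag{10}$$
Equation (1) gives $h^\star(s_t)\ge r(z_t)-\rho^\star+Ph^\star(z_t)$. Subtracting,
$$(h_t-h^\star)(s_t)\le P(h_{t+1}-h^\star)(z_t)+e_t+\rho^\star-\rho.\tag{11}$$

Thus both sequences in (6) take values in $[0,2H]$ and satisfy $v_t(s_t)\le Pv_{t+1}(z_t)+\kappa_t$. Here $\kappa_t=1$ for the first, and $\kappa_t=e_t+(\rho^\star-\rho)_+$ for the second. For either one, $V=\sum_{t\le n}\mathrm{Var}_{z_t}(v_{t+1})$ equals
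$$\sum_t\big[Pv_{t+1}^2(z_t)-v_{t+1}^2(s_{t+1})\big]+\big[v_{n+1}^2(s_{n+1})-v_1^2(s_1)\big]+\sum_t\big[v_t^2(s_t)-(Pv_{t+1}(z_t))^2\big].$$

Since $\mathrm{Var}_z(v^2)\le16H^2\mathrm{Var}_z(v)$, the first term is at most $12H\sqrt{\iota V}+8\iota H^2\le V/2+80\iota H^2$ on $\mathcal E$. The second is at most $4H^2$, and the third is at most $4H\sum_t\kappa_t$. Hence $V\lesssim H\sum_t\kappa_t+\iota H^2$. Both claims follow, using $H\le T$. ∎

**Proof of Proposition 5.5.**

**Step 1: Optimism.** Suppose $\rho\le\rho^\star$ and $h_0,\dots,h_{t-1}\ge h^\star$. Every record in (5) is one of these functions. Therefore
$$\sup_aU_t(s,a)-\rho\ge h^\star(s)+\rho^\star-\rho\ge h^\star(s)\ge0.$$
There is no alarm at time $t$, and $h_t\ge h^\star$. Induction proves the first assertion.

**Step 2: Decomposition of $E$.** Let $I_j$ be the number of visits to cell $j$ during the $n$ periods. At its $i$th visit, (3) and (4) give
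$$e_t=\frac1T+(1-r-l^j_t)(z_t)+P\big(f^j_{n^j_t}-f^j_i\big)(z_t)+\sum_{\ell:\,2^\ell\le n^j_t}\big(Pg^j_{\ell,\lfloor n^j_t/2^\ell\rfloor}-l^{j,\ell}_t\big)(z_t).$$

By Proposition 4.1, the reward terms sum to $\lesssim\iota^3(\sqrt{NT}+N+\zeta T)$.

Since $n^j_t\ge i-2$ and the records decrease, the quantities $\nu_j(f^j_{n^j_t}-f^j_i)$ sum to at most $2H$ in each cell. By Lemma 5.1, the third terms sum to at most $4mHN+3mH\zeta T$.

**Step 3: One cell and one level.** Fix $j$ and $B=2^\ell\le I_j$. Put $K=\lfloor I_j/B\rfloor$, $X_k=\bar h^j_{\ell,k}-h^\star$, and
$$D_j=\sum_{t\le n:\,z_t\in Z_j}\mathrm{sd}_j(h_{t+1}-h^\star).$$
The $X_k$ decrease and lie in $[-H,H]$. Because pilots are block averages, convexity gives $B\sum_{k=1}^K\mathrm{sd}_j(X_k)\le D_j$.

For the first difference,
$$\mathrm{sd}_j(\Delta_1)\le\mathrm{sd}_j(h^\star)+\mathrm{sd}_j(X_1)\le\mathrm{sd}_j(h^\star)+\sqrt{H\,\mathrm{sd}_j(X_1)}.$$
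For $k\ge2$, we have $\Delta_k=X_{k-1}-X_k$. Equation (2), Lemma 5.3 under $\nu_j$, and $BK\le T$ now yield
$$\sqrt B\sum_{k=1}^K\mathrm{sd}_j(g^j_{\ell,k})\lesssim\sqrt{I_j}\,\mathrm{sd}_j(h^\star)+\sqrt{\iota HD_j}+H\sqrt\iota.\tag{12}$$
Equation (2) also gives $\sum_{k=1}^K\nu_j(g^j_{\ell,k})\le H$.

**Step 4: Summation.** For $f$ with values in $[-H,H]$ and $z\in Z_j$, apply the second inequality of Lemma 5.1 to $(f-Pf(z))^2$. This gives $\mathrm{sd}_j(f)^2\le\mathrm{Var}_z(f)+4\omega H^2$. By Cauchy–Schwarz,
$$\sum_j\sqrt{I_j}\,\mathrm{sd}_j(h^\star)\le\sqrt{N(V^\star+4\omega H^2T)},\qquad\sum_j\sqrt{D_j}\le\sqrt N\,\big(T(V^\circ+4\omega H^2T)\big)^{1/4}.$$

Sum Lemma 5.2 over $k$, using (12) and $BK\le I_j$, and then over cells and the $\lesssim\iota$ levels. Insert Lemma 5.4 and add the terms from Step 2. Since $\sqrt\omega\le\omega^{1/4}$, and both $HN$ and $HN^{1/2}T^{1/4}$ are at most $HN^{2/3}T^{1/3}$, we obtain
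$$E\le C\iota^5\Phi+C\iota^5H^{3/4}N^{1/2}T^{1/4}(E+G)^{1/4}$$
for an absolute constant $C$.

Young's inequality $uv^{1/4}\le v/4+\frac34u^{4/3}$ bounds the last term by $(E+G)/4+C'\iota^{7}HN^{2/3}T^{1/3}$. Consequently,
$$E\le C''\iota^7\Phi+G/3.\tag{13}$$

**Step 5: Completion.** Let $\mathcal M^\star$ and $\mathcal M^\circ$ be the sums of $Pf(z_t)-f(s_{t+1})$ for $f=h^\star$ and $f=h_{t+1}-h^\star$, respectively. On $\mathcal E$, Lemma 5.4 gives
$$|\mathcal M^\star|\lesssim\iota\sqrt{HT},\qquad|\mathcal M^\circ|\le(E+G)/4+C\iota H.$$
Summing (10) gives
$$\sum_{t\le n}(\rho^\star-r(z_t))\le G+E+H+|\mathcal M^\star|+|\mathcal M^\circ|.$$
By (13), this is at most $R+2G$ when $C_0$ is large enough.

The third assertion is trivial if $\rho\le\rho^\star$. Otherwise $G=0$, and summing (11) gives $n(\rho-\rho^\star)\le E+2H+|\mathcal M^\circ|\le R$. ∎

**Proof of Theorem 5.6.** Every test executes at least one period, because $U_1\equiv1+H$. There are thus at most $T$ tests, and all their events $\mathcal E$ hold with probability at least $1-\delta$. We work on this intersection.

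The search interval always contains $\rho^\star$. Indeed, an alarm implies $\rho>\rho^\star$, while a completed test implies $\rho-\rho^\star\le R/\lceil4R/\lambda\rceil\le\lambda/4$.

A test in the loop therefore has $G\le\lceil4R/\lambda\rceil\lambda/2\le3R$ and regret at most $7R$. Each iteration multiplies $\lambda$ by at most $3/4$, so there are at most $1+\log_{4/3}T$ iterations.

The final test has $\rho_-\le\rho^\star\le\rho_-+R/T$. It raises no alarm and has regret at most $3R$. The total is $\lesssim R\log(2T)\lesssim\iota^8\Phi$. ∎

**Proof of Corollaries 5.7 and 5.8.** For tabular MDPs, take $N=SA$ and $\zeta=\omega=0$, and note that
$$HN^{2/3}T^{1/3}=\big(\sqrt{HNT}\big)^{2/3}(H^2N)^{1/3}.$$

For smooth MDPs with $T\ge A$, we have $M^{2\beta+d}\asymp HT/A$. Proposition 3.5 gives $\sqrt{HNT}+H\zeta T\lesssim\Psi$. If $N>T$, this already bounds $T$ and hence the regret. If $N\le T$, the two other terms of $\Phi$ are each at most $H\sqrt{NT}\lesssim\sqrt H\,\Psi$.

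When $T\ge AH^\gamma$, we have $M\ge H^{2/(\beta\wedge1)}$. Then $\omega\lesssim H^{-2}$ and $H^3N/T\lesssim H^4M^{-2\beta}\le1$. Both terms are now $\lesssim\sqrt{HNT}$. ∎

### A.4 Proof of the Lower Bound

**Proof of Theorem 5.9.**

**Step 1: The instances.** Set
$$M=\big\lfloor(HT/A)^{1/(2\beta+d)}\big\rfloor,\quad Q=M^{d_S},\quad J=AM^{d_A},\quad\eta=\frac1{2H},\quad\varepsilon=\frac1{12}\sqrt{\frac{\eta QJ}T}.$$
For $T\ge AH^{1+d/\beta}$, these satisfy $\varepsilon\le\eta\le1/4$, $\varepsilon M^\beta\le1$, and $HT\varepsilon\gtrsim\Psi$.

Divide $[0,1/2]^{d_S}$ into $Q$ equal cubes with centers $s^1,\dots,s^Q$, and divide the action space into $J$ equal boxes. Let $\psi_{q,j}$ be a rescaled copy of a fixed smooth bump with values in $[0,1]$. It is supported in the interior of the product of cube $q$ and box $j$, and equals one at its center. Put $\psi_{q,0}=0$.

Let $s^+=(1,\dots,1)$. Fix a smooth $\chi:\mathcal S\to[0,1]$ that vanishes on $[0,1/2]^{d_S}$ and equals one at $s^+$. For $\mathbf j\in\{0,\dots,J\}^Q$, define
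$$p(s,a)=\eta+(1-2\eta)\chi(s)+\varepsilon\sum_q\psi_{q,j_q}(s,a)\in[\eta,1-\eta].$$
The reward is deterministic and equals $\chi(s)$. The next state is $s^+$ with probability $p(s,a)$, and otherwise is a uniformly random center. The initial state is a uniformly random center.

**Step 2: Admissibility.** The bumps have disjoint supports, so the derivatives of order $i\le\lceil\beta\rceil$ of the perturbation are $\lesssim\varepsilon M^i$. Treating distances below and above $1/M$ separately shows that its Hölder constant is $\lesssim\varepsilon M^\beta\le1$. For $g$ with values in $[0,1]$, the function $Pg$ is affine in $p$, with slope in $[-1,1]$. Assumption 3.3 therefore holds for $L\ge L_0(\beta,d)$.

Let $p^\star(s)=\max_ap(s,a)$, and let $\bar p\in[\eta,2\eta]$ be its average over the centers. Define
$$\Gamma=\frac1{\eta+\bar p}\in[2H/3,H],\qquad h^\star=\chi+\Gamma(p^\star-\eta).$$
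Then $0\le h^\star\le1+H(1-2\eta)=H$. If $\bar h$ is the average of $h^\star$ over the centers, then
$$h^\star(s^+)-\bar h=1+\Gamma(1-\eta-\bar p)=\Gamma.$$
Hence $r+Ph^\star=\chi+\bar h+\Gamma p$, and (1) holds with $\rho^\star=\bar h+\Gamma\eta$. Telescoping gives
$$\mathbb E\,\mathrm{Reg}(T)\ge\frac{2H}3\sum_{t=1}^T\mathbb E\big[p^\star(s_t)-p(z_t)\big]-H.\tag{14}$$

In every instance, $\pi_t=\mathbb P(s_t\ne s^+)$ satisfies $\pi_1=1$ and $\pi_{t+1}\ge(1-2\eta)\pi_t+\eta(1-\pi_t)$. By induction, $\pi_t\ge1/3$.

**Step 3: Statistical closeness.** We average over uniform $\mathbf j\in[J]^Q$, so we may condition on the policy's random seed and take it to be deterministic. Fix $q$ and all other coordinates of $\mathbf j$. Let $\mathbb P_j$ be the law of the trajectory when $j_q=j$.

The transition laws under $\mathbb P_0$ and $\mathbb P_j$ differ only when an action in box $j$ is played at $s^q$. Each such period contributes at most $2\varepsilon^2/\eta$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)$. The expected number of visits to $s^q$ is at most $T/Q$. The chain rule, Pinsker's inequality, and Jensen's inequality give
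$$\frac1J\sum_{j=1}^J\mathrm{TV}(\mathbb P_0,\mathbb P_j)\le\sqrt{\frac{\varepsilon^2T}{\eta QJ}}=\frac1{12}.$$

**Step 4: Regret.** Let $F_{t,j}$ be the event that $s_t\ne s^+$ and that the policy, given its earlier history, would act outside box $j$ if $s_t$ were $s^q$. Given that history and $s_t\ne s^+$, the state is uniform over the centers. Thus
$$\mathbb P_j(s_t=s^q,\ a_t\notin\text{box }j)=\mathbb P_j(F_{t,j})/Q.$$
Whenever $s_t\ne s^+$, exactly $J-1$ of the events $F_{t,j}$ occur. Since $J\ge2$,
$$\frac1J\sum_{j=1}^J\mathbb P_j(F_{t,j})\ge\frac{J-1}{3J}-\frac1{12}\ge\frac1{12}.$$

An action outside the hidden box at a center has $p^\star-p=\varepsilon$. Summing over $q$ and $t$ in (14), the average expected regret is at least $HT\varepsilon/18-H$.

Finally, $\Psi\ge\sqrt{HT}\ge\sqrt C\,H$, so the subtracted term is absorbed when $C$ is large. Some choice of $\mathbf j$ and of the initial state therefore has expected regret at least $c\Psi$. ∎
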